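# Interpolating Hessian-vector products at many points: A maximal rank theorem for polynomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Vicente observed that the conditions defining a quadratic model become degenerate when they include two Hessian-vector products. We study what happens in higher degree. Suppose that a value, a gradient, and $q$ products along generic directions are prescribed at any number of generic points of $\mathbb R^n$. Once the repetitions due to the symmetry of each Hessian are removed, and for $n$ large, these conditions have full rank for cubic models if $q\le \sqrt n/(\log n)^7$, for quartic models if $q\le n/(\log n)^9$, and for quintic models for all $q$.

These results follow from a theorem in which only the number of conditions per point matters. For fixed $d\ge3$ and large $n$, generic $\mathrm{GL}_n$-translates of arbitrary spaces of forms of degree $d$, each of dimension at most $n^{d/2}/(\log n)^{2d}$, either are independent or span all forms of degree $d$. The exponent $d/2$ is optimal for even $d$. In particular, every irreducible $\mathrm{GL}_n$-invariant variety of forms within this dimension bound is secant nondefective.

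**Keywords:** Hessian-Vector Products, Hermite Interpolation, Poisedness, Maximal Rank, Secant Varieties.

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is smooth and is accessed through values $f(x)$, gradients $\nabla f(x)$, and products $\nabla^2f(x)v$. A Hessian-free method collects such data at many points. We ask how much of it can be incorporated in one polynomial model without degeneracy.

### 1.1 Literature review

Interpolation models have the accuracy of Taylor models when their conditions are well poised [8]. Song and Vicente [13] enriched the conditions of a quadratic model with a Hessian-vector product. They noted that a second product makes the system rank deficient, and identified this as a drawback of their Hessian recovery. Since a quadratic has a constant Hessian, taking the products at different points does not help. Their Newton direction recovery reuses products from earlier points through an approximate correction.

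In higher degree the question has been studied in algebraic geometry. Alexander and Hirschowitz [2] proved that values and gradients at generic points have full rank in degree $d\ge3$, with four exceptions. They later treated derivatives of bounded order when $n$ is fixed and $d$ is large [3]. A value, a gradient, and one Hessian-vector product form what is called a $(2,3)$-point. This case was reduced to cubics in [4] and settled by Abo and Vannieuwenhoven [1] with a computer-assisted proof.

The closest general result is due to Blomenhofer and Casarotti [5], who extended arguments of Ådlandsvik and of Nenashev [12]. For an irreducible invariant cone of dimension $k$ in an irreducible module of dimension $N$, they show that $s$ generic tangent spaces are independent if $s\le N/k-k$ and span the module if $s\ge N/k+k$. The remaining interval contains the determined case, which is the one needed to build a model. Boij, Dannetun, and Lundqvist [6] recently closed this interval, in sufficiently many variables, for the multiples of generic forms of degree $a$ in degrees below $2a$.

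### 1.2 The contribution of the paper

We close the interval for arbitrary spaces of forms of fixed degree in many variables, provided that $k\le\sqrt N$ up to a logarithmic factor (Theorem 2.1). The spaces need no structure and may all be different. Apart from the logarithm, this is the whole range in which the independence bound of [5] is nonvacuous. It follows that a cubic model can take a growing number of Hessian-vector products per point, until all of its coefficients are determined.

The proof degenerates the space of forms into two halves. Most of the given subspaces go entirely to one half. A few are cut between the halves to create pieces of dimensions $1,2,4,\dots$, and these pieces fill the room left by the others.

Lemma 3.1 is a variant of the stationarity lemma of [5, 12]. The cutting is inspired by the differential Horace method [3] and by degenerations through weights [9]. Reserving small pieces to complete an approximate solution is the absorption idea from combinatorics. The main new ingredients are a rank criterion for reducible modules (Theorem 3.1) and a way of cutting any subspace at any prescribed dimension (Lemma 4.3).

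Section 2 states the main theorem and derives its consequences. Sections 3 and 4 contain its proof, and Section 5 discusses what remains open. *Generic* means in a nonempty Zariski open set. In Section 4, the constants in $\mathcal O$ and $\Theta$ depend only on $d$, and $o(\cdot)$ refers to $n\to\infty$.

## 2 Model recovery from Hessian-vector products

### 2.1 The enriched interpolating conditions

Given points $y^1,\dots,y^s$ and, for each $\ell$, linearly independent directions $v^\ell_1,\dots,v^\ell_{q_\ell}$, we look for a polynomial $m$ of degree at most $d$ such that
$$m(y^\ell)=f(y^\ell),\qquad \nabla m(y^\ell)=\nabla f(y^\ell),\qquad \nabla^2m(y^\ell)v_j^\ell=\nabla^2f(y^\ell)v_j^\ell \tag{1}$$
for all $\ell$ and $j$. By the symmetry of the Hessian, the point $y^\ell$ contributes
$$k_\ell=1+n+q_\ell n-\tfrac12q_\ell(q_\ell-1)$$
independent equations. We also allow points at which only the value is prescribed, and then set $k_\ell=1$.

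Let $U=\mathbb C^{n+1}$, and let $S^dU$ be the space of forms of degree $d$ in a basis of $U$. Write $\hat y=(1,y)$ for points and $\hat v=(0,v)$ for directions. Polynomials of degree at most $d$ are the linear functionals on $S^dU$, through $m(y)=\langle m,\hat y^d\rangle$. Differentiating this identity shows that the conditions at a point $y$ prescribe $m$ on the subspace
$$\hat y^{\,d-2}\cdot\operatorname{span}(\hat y,\hat v_1,\dots,\hat v_q)\cdot U. \tag{2}$$
A value alone corresponds to the line spanned by $\hat y^d$. The rank of (1) is the dimension of the sum of these subspaces.

**Remark 2.1.** For even $d$, the subspaces $\hat x^{d/2}S^{d/2}U$ and $\hat y^{d/2}S^{d/2}U$ have dimension of order $n^{d/2}$, and both contain $\hat x^{d/2}\hat y^{d/2}$. Thus values and gradients at two points are always dependent for quadratic models. The same holds for quartic models when full Hessians are added.

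### 2.2 The rank of the conditions

Slightly below the size in Remark 2.1, there is no obstruction of any kind.

**Theorem 2.1.** *For every $d\ge3$ there is $n_0(d)$ with the following property. Let $n\ge n_0(d)$, and let $L_1,\dots,L_s$ be any subspaces of $S^d\mathbb C^n$ such that*
$$\dim L_i\le \frac{n^{d/2}}{(\log n)^{2d}},\qquad i=1,\dots,s.$$
*Then, for generic $g_1,\dots,g_s\in\mathrm{GL}_n(\mathbb C)$,*
$$\dim(g_1L_1+\dots+g_sL_s)=\min\Big\{\sum_{i=1}^s\dim L_i,\ \dim S^d\mathbb C^n\Big\}.$$

The proof is completed in Subsection 4.4. By Remark 2.1, the exponent $d/2$ cannot be increased when $d$ is even.

**Corollary 2.1.** *Fix $d\ge3$ and let $n$ be sufficiently large. Assume that, for all $\ell$,*
$$q_\ell\le\frac{\sqrt n}{(\log n)^7}\ \text{ if } d=3,\qquad q_\ell\le\frac{n}{(\log n)^9}\ \text{ if } d=4,\qquad q_\ell\le n\ \text{ if } d\ge5.$$
*Then, for every $s$ and almost all real points and directions, the system (1) has rank*
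$$\min\Big\{\sum_\ell k_\ell,\ \binom{n+d}{d}\Big\}.$$

**Proof.** Since $k_\ell\le(q_\ell+1)(n+1)$, Theorem 2.1 applies with $n+1$ variables. A generic translate of (2), or of the line through $\hat y^d$, is again of the same form. Hence the stated rank is attained for some complex points and directions. A corresponding minor of (1) is then a nonzero polynomial, and its real zeros form a null set. $\square$

In particular, when $\sum_\ell k_\ell\le\binom{n+d}{d}$, the system (1) is feasible for every $f$. A model can then be selected by a least change principle, as in [13].

### 2.3 The determined case

When $\sum_\ell k_\ell\ge\binom{n+d}{d}$, Corollary 2.1 shows that almost every configuration determines the model. Fix such a configuration in the unit ball. Given $x$ and $\Delta>0$, let $\widetilde m$ be the least squares solution of (1) for the function $y\mapsto f(x+\Delta y)$, and put $m(x+\Delta y)=\widetilde m(y)$.

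**Corollary 2.2.** *Let $f$ be of class $C^{d+1}$. As $\Delta\to0$, uniformly for $\|z-x\|\le\Delta$,*
$$\|\nabla^2m(z)-\nabla^2f(z)\|=\mathcal O(\Delta^{d-1}).$$
*If $\nabla^2f(x)$ is nonsingular, then $-\nabla^2m(z)^{-1}\nabla f(z)$ differs from the Newton direction at $z$ by $\mathcal O(\Delta^{d-1})\|\nabla f(z)\|$. The constants depend on $f$, $x$, and the configuration.*

**Proof.** The function $f(x+\Delta y)$ is a polynomial of degree at most $d$ plus a remainder of $C^2$ norm $\mathcal O(\Delta^{d+1})$ on the unit ball. The least squares operator is bounded in this norm and reproduces such polynomials. Undoing the scaling gives the first bound. The second follows by perturbation of the inverse. $\square$

### 2.4 Secant varieties

**Corollary 2.3.** *Let $d\ge3$ and $n\ge n_0(d)$. Let $\mathcal X\subset S^d\mathbb C^n$ be an irreducible $\mathrm{GL}_n$-invariant variety of dimension $k\le n^{d/2}/(\log n)^{2d}$. For every $s$, the closure of the set of sums of $s$ points of $\mathcal X$ has dimension $\min\{sk,\dim S^d\mathbb C^n\}$.*

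**Proof.** Let $L$ be the tangent space at a smooth point $p$. The differential of the addition map at $(g_1p,\dots,g_sp)$ has image $\sum_i g_iL$. Theorem 2.1 gives the lower bound, and the upper bound is immediate. $\square$

For fixed degree and all large $n$, this covers the following varieties.

- All Chow–Veronese varieties of degree $d\ge3$, whose dimensions are at most $dn$. This is the Chow–Waring problem posed in [1]. For the Chow variety, the cases of cubics and of four variables were settled in [14].
- The Gaussian moment varieties considered in [5], in every degree $d\ge5$.
- The varieties of $r$-th powers of forms of a given degree, for every $r\ge3$.

## 3 Sums of generic translates in a reducible module

### 3.1 The core of a family

Let $G$ be a connected complex linear algebraic group and $W$ a finite-dimensional rational $G$-module. For a finite family $\mathcal C$ of subspaces of $W$, with repetitions allowed, write
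$$\operatorname{vol}\mathcal C=\sum_{L\in\mathcal C}\dim L,\qquad S(\mathcal C)=\sum_{L\in\mathcal C}g_LL .$$
Each member has its own $g_L\in G$. All statements about $S(\mathcal C)$ are meant for generic $(g_L)$.

Given a submodule $B$, the *core* of $(\mathcal C,B)$ is the set $Z$ of vectors that belong to $S(\mathcal C)+B$ for generic $(g_L)$. It is a subspace, and it is $G$-invariant because all the $g_L$ can be multiplied by one element of $G$. It grows with $\mathcal C$, and it satisfies
$$B\subset Z,\qquad S(\mathcal C)+Z=S(\mathcal C)+B.$$

**Lemma 3.1.** *Let $F$ be a subspace of $W$.*

*(i) If $Z$ is the core of $(\mathcal C,B)$, one can delete at most $\dim F$ members of $\mathcal C$ so that the remaining family $\mathcal C'$ satisfies*
$$F\cap(S(\mathcal C')+Z)\subset Z. \tag{3}$$

*(ii) Suppose that (3) holds for some family $\mathcal C'$ and some submodule $Z$. If the members of $\mathcal D\subset\mathcal C'$ lie in $F$, and $Z'\subset Z$ is a submodule, then*
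$$\dim(S(\mathcal C')+Z')\ge\dim(S(\mathcal C'\setminus\mathcal D)+Z')+\operatorname{vol}\mathcal D-\sum_{L\in\mathcal D}\dim(L\cap Z).$$

**Proof.** (i) Delete one member at a time as long as some deletion lowers the generic dimension of the intersection in (3). This happens at most $\dim F$ times. At the end, the intersection is unchanged by the deletion of any single member $L$, so it does not depend on $g_L$. Changing the $g_L$ one at a time shows that it is the same subspace for all generic tuples. This fixed subspace lies in $S(\mathcal C)+B$, and hence in $Z$.

(ii) Let $L\in\mathcal D$. The elements $g_L^{-1}g_{L'}$, for $L'\ne L$, are again generic. By (3), $g_LL$ meets the sum of $Z$ and the other translates only inside $Z$. Adding the members of $\mathcal D$ one at a time therefore increases the dimension by at least $\dim L-\dim(L\cap Z)$ at each step. $\square$

### 3.2 An exact rank criterion

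Let $w=\dim W$, and let $E\subset W$ be a subspace. Consider a family
$$\mathcal C=\mathcal C_1\cup\dots\cup\mathcal C_J\cup\mathcal C_{J+1}$$
of subspaces of $E$, with $\operatorname{vol}\mathcal C=w$, in which $\mathcal C_{J+1}$ consists of lines. For $j\le J$, assume that the members of $\mathcal C_j$ lie in a common subspace $E_j$ of dimension at most $K_j$. Here $E_1=E$, and the integers $K_j$ satisfy $K:=K_1\ge\dots\ge K_J\ge1$.

Let $0<c<1/3$, and choose an integer $T$ and a number $\Lambda$ with
$$(1+c)^{T-1}\ge w,\qquad \Lambda\ge J(T+1/c).$$

**Theorem 3.1.** *Assume the following.*

*(a) Every submodule $B$ with $\dim B\ge w/2$ satisfies $S(\mathcal C_1)+B=W$.*

*(b) There are $\theta>0$ and $\varepsilon_1,\dots,\varepsilon_J\ge0$, with $\Lambda K\theta+\sum_j\varepsilon_j\le1-3c$ and $\theta\operatorname{vol}\mathcal C_{J+1}\le c$, such that every submodule $B$ with $\dim B<w/2$ satisfies*
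$$\dim(E\cap B)\le\theta\dim B,\qquad \sum_{L\in\mathcal C_j}\dim(L\cap B)\le\varepsilon_j\dim B\quad(j\le J).$$

*(c) For every $j\le J$, one has $\operatorname{vol}\mathcal C_{j+1}>\Lambda KK_j$.*

*Then $S(\mathcal C)=W$.*

**Proof.** For $j\ge1$, let $\mathcal A_j^\varphi$ consist of $\mathcal C_1,\dots,\mathcal C_j$ and $\varphi$ auxiliary copies of $E$. Let $\mathcal A_0^\varphi$ be empty. We count the auxiliary copies as part of the first level. There will be at most $\Lambda K$ of them, so the bound in (b) for that level holds with $\varepsilon_1$ replaced by $\varepsilon_1+\Lambda K\theta$. After making this replacement, define
$$c_j=1-(1+c)(\varepsilon_1+\dots+\varepsilon_j)-\frac{cj}{J}\ge c,\qquad \varphi_j=T(K_{j+1}+\dots+K_J).$$
We claim that, for $0\le j\le J$, every $\varphi\le\varphi_j$, and every submodule $B$,
$$\dim(S(\mathcal A_j^\varphi)+B)\ge\min\{w,\ \operatorname{vol}\mathcal A_j^\varphi+c_j\dim B\}. \tag{4}$$

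The case $j=0$ is trivial. Assume the claim for $j-1$, and fix $\varphi\le\varphi_j$ and $B$. For $0\le l\le T$, let $Z_l$ be the core of $(\mathcal A_j^{\varphi+lK_j},B)$, and put $z_l=\dim Z_l$. Note that $\varphi+lK_j\le\varphi_{j-1}\le JTK_j$.

If $Z_l\ne W$, then $S(\mathcal A_j^{\varphi+lK_j})+Z_l\ne W$. In that case $z_l<w/2$ by (a), and the induction hypothesis gives
$$\dim(S(\mathcal A_{j-1}^{\varphi+lK_j})+Z_l)\ge\operatorname{vol}\mathcal A_{j-1}^{\varphi+lK_j}+c_{j-1}z_l. \tag{5}$$
If $Z_0=W$, then (4) holds. Otherwise we distinguish two cases.

*Case 1: $z_0\ge JKK_j/c$.* Apply Lemma 3.1(i) to $\mathcal A_j^\varphi$ with $F=E_j$. The deleted members have volume at most $KK_j$. Apply part (ii), with $Z'=Z=Z_0$, to the surviving members of level $j$. Together with (5), this gives
$$\dim(S(\mathcal A_j^\varphi)+B)\ge\operatorname{vol}\mathcal A_j^\varphi-KK_j+(c_{j-1}-\varepsilon_j)z_0\ge\operatorname{vol}\mathcal A_j^\varphi+c_jz_0.$$
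Since $z_0\ge\dim B$, we obtain (4).

*Case 2: $z_0<JKK_j/c$.* By (c),
$$\operatorname{vol}\mathcal A_j^{\varphi+TK_j}+\dim B<w-\Lambda KK_j+JTKK_j+JKK_j/c\le w.$$
Hence none of $Z_0,\dots,Z_T$ equals $W$. By the choice of $T$, there is $l<T$ with $z_{l+1}\le(1+c)z_l$. Put $\psi=\varphi+lK_j$.

Apply Lemma 3.1(i) to $\mathcal A_j^{\psi+K_j}$ with $F=E_j$. At most $K_j$ members are deleted. Each deleted member of $\mathcal A_j^\psi$ lies in $E$, so it can be recovered by shrinking one of the surviving additional copies of $E$. Therefore
$$E_j\cap(S(\mathcal A_j^\psi)+Z_{l+1})\subset Z_{l+1}.$$
Part (ii), with $Z=Z_{l+1}$ and $Z'=Z_l$, and (5) now give
$$\dim(S(\mathcal A_j^\psi)+B)\ge\operatorname{vol}\mathcal A_j^\psi+c_{j-1}z_l-\varepsilon_jz_{l+1}\ge\operatorname{vol}\mathcal A_j^\psi+c_j\dim B.$$
Removing $lK_j$ copies of $E$ lowers the left-hand side by at most their volume. This proves (4).

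Finally, put $S=S(\mathcal A_J^0)$. Taking $B=0$ in (4) shows that $S$ has codimension $\operatorname{vol}\mathcal C_{J+1}$. Let $B$ be the submodule generated by a line of $\mathcal C_{J+1}$. By (b), either $\dim B\ge w/2$ or $c\dim B\ge c/\theta\ge\operatorname{vol}\mathcal C_{J+1}$. In both cases $S+B=W$, by (a) or (4). A given proper subspace containing $S$ therefore does not contain a generic translate of this line. Each line in turn increases the dimension by one, and so $S(\mathcal C)=W$. $\square$

## 4 Splitting the conditions between two halves

Fix $d\ge3$, let $n$ be large, and put
$$V=S^d\mathbb C^n,\qquad \lambda=\log n,\qquad k=\lfloor n^{d/2}/\lambda^{2d}\rfloor,\qquad \rho=\lfloor(d-1)/2\rfloor .$$

### 4.1 Reduction to two separate problems

By shrinking the $L_i$ or adding lines, it suffices to prove Theorem 2.1 when all the $L_i$ are nonzero and $\sum_i\dim L_i=\dim V$.

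Write the monomials in a basis $e_1,\dots,e_n$ as $e_{i_1}\cdots e_{i_d}$ with $i_1\le\dots\le i_d$, and order them componentwise. They form a distributive lattice. Call a subspace *stable* if it is spanned by a down-set of monomials. The stable subspaces are exactly those fixed by the triangular group [10, §15.9].

By Borel's fixed point theorem, a connected solvable group acting on a nonempty projective variety has a fixed point [7, Theorem 10.4]. Hence the closure of the orbit of $L_i$ in the Grassmannian contains a stable subspace. Since rank is lower semicontinuous, we may assume that every $L_i$ is stable.

Suppose that a stable subspace of dimension at most $r$ contains $e_{i_1}\cdots e_{i_d}$. It then contains every monomial obtained by decreasing the indices, and so
$$i_1i_2\cdots i_d\le d!\,r. \tag{6}$$
For $a\ge1$, the number of tuples in $\{1,\dots,n\}^a$ with product at most $R$ is at most $R(1+\lambda)^{a-1}$. Thus only $\mathcal O(r\lambda^{d-1})$ monomials satisfy (6). When $r\le k$, each of them has at most $\rho$ indices larger than
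$$Q=\lceil(d!\,k)^{1/(\rho+1)}\rceil=o(n).$$

Let $\nu=\lfloor n/2\rfloor$. Take a second basis, formed by two sets of variables $X=\{x_1,\dots,x_\nu\}$ and $Y=\{y_1,\dots,y_\nu\}$, with an unpaired variable $x_0$ added to $X$ if $n$ is odd. Put $h=\lfloor d/2\rfloor$. Choose weights $\omega$ and a threshold $\tau$, algebraically independent over $\mathbb Q$, such that
$$\omega(x_j)\in(0,\tfrac1{4d}),\qquad \omega(y_j)\in(1,1+\tfrac1{4d}),\qquad \tau\in(h+\tfrac12,h+1),$$
and such that the weights in each set increase with $j$. The weight of a monomial is the sum of the weights of its factors.

Let $V^-$ and $V^+$ be spanned by the monomials of weight below and above $\tau$, respectively. Thus $V^-$ consists of the forms of $Y$-degree at most $h$. Both dimensions $N^\pm=\dim V^\pm$ are $\Theta(n^d)$.

Let $G^-$ be the triangular group that maps each variable into the span of itself and the heavier variables. It preserves $V^+$, so it acts on $V^-\cong V/V^+$. With the variables ordered by weight, every submodule of $V^-$ is spanned by an up-set of the monomials of $V^-$. In the same way, the opposite triangular group $G^+$ acts on $V^+\cong V/V^-$.

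Reversing the weights and the indices, and exchanging $X$ with $Y$, exchanges the two halves and replaces $h$ by $d-1-h$. The arguments below use only $\rho\le h\le d-1-\rho$, and they allow the unpaired variable to be in either set. Every statement therefore has a *mirror* statement.

For $\gamma>0$, give a monomial $u$ the *cost*
$$\gamma(\tau-\omega(u))\ \text{ if } u\in V^-,\qquad \omega(u)-\tau\ \text{ if } u\in V^+.$$
Suppose that all costs are distinct, and let $g\in\mathrm{GL}_n$. The cheapest monomials of the nonzero vectors of $gL$ span a space $L^-\oplus L^+$ of dimension $\dim L$, with $L^\pm\subset V^\pm$. We call $(L^-,L^+)$ a *splitting* of $L$.

**Lemma 4.1.** *Choose a splitting of each $L_i$, with $g$ and $\gamma$ depending on $i$. Suppose that some $G^-$-translates of the $L_i^-$ span $V^-$, and that some $G^+$-translates of the $L_i^+$ span $V^+$. Then generic $\mathrm{GL}_n$-translates of the $L_i$ span $V$.*

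**Proof.** For $t>0$, let $R_t\in\mathrm{GL}_n$ multiply each variable $x$ by $t^{\omega(x)}$. Let $D_t\in\mathrm{GL}(V)$ multiply each monomial $u$ by $t^{|\omega(u)-\tau|}$. If $\sigma=(1-\gamma)/(1+\gamma)$, then $|\omega(u)-\tau|+\sigma(\omega(u)-\tau)$ is $1+\sigma$ times the cost of $u$. Hence
$$D_tR_t^\sigma gL\longrightarrow L^-\oplus L^+\qquad(t\to0).$$

Let $p\in G^-$. Conjugation by $D_tR_t$ multiplies the matrix entry of $p$ from $u$ to $u'$ by
$$t^{\,2\max\{\omega(u')-\tau,\,0\}-2\max\{\omega(u)-\tau,\,0\}}.$$
That entry vanishes unless $\omega(u')\ge\omega(u)$. The conjugate thus tends to a block diagonal map, which acts as $p$ on $V^-$ and as the diagonal part $p_0$ of $p$ on $V^+$. Likewise, the conjugate of $p'\in G^+$ by $D_tR_t^{-1}$ tends to a map that is diagonal on $V^-$ and acts as $p'$ on $V^+$. Diagonal maps preserve $L^-$, so
$$D_t\,(R_tpR_t^{-1})(R_t^{-1}p'R_t)R_t^\sigma g\,L\longrightarrow pL^-\oplus p_0p'L^+ .$$

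The pair $(p,p_0p')$ is arbitrary in $G^-\times G^+$. We can therefore make the limits for $L_1,\dots,L_s$ span $V$. For small $t$, the subspaces on the left span $V$ too. Removing the common invertible factor $D_t$ leaves $\mathrm{GL}_n$-translates that span $V$, and this is a Zariski open condition. $\square$

### 4.2 Placing a subspace in one half

Let $L$ be stable with $\dim L\le k$. Sending $e_i$ to the $i$-th lightest variable gives a monomial subspace $L^\flat$ of $Y$-degree at most $\rho$. Thus $(L^\flat,0)$ is a splitting, and we say that $L$ is placed *whole* in $V^-$.

We use the FKG inequality [11] in the following form: under the uniform measure on a finite distributive lattice, the density of an up-set inside a nonempty down-set is at most its overall density.

For $r\le k$, let $E_r^\flat\subset V^-$ be the image, under the same substitution, of the span of the monomials satisfying (6). It has dimension $\mathcal O(r\lambda^{d-1})$, and it contains $L^\flat$ whenever $\dim L\le r$. Its monomials form a down-set in the lattice of monomials of $V^-$. Hence, for every submodule $B\subset V^-$,
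$$\dim(E_k^\flat\cap B)\le\frac{\dim E_k^\flat}{N^-}\dim B. \tag{7}$$
For $L^\flat$ itself we need a strict version of this inequality.

**Lemma 4.2.** *There is $c_0\in(0,1)$, depending only on $d$, such that for every submodule $B\subset V^-$, with $b=\dim B/N^-$,*
$$\dim(L^\flat\cap B)\le\big(b-c_0b(1-b)\big)\dim L.$$

**Proof.** For $0\le j\le h$, let $M_j$ be the set of monomials of $Y$-degree $j$, and let $b_j$ be the density of $B$ in $M_j$. Let $A$ be the set of monomials with at most $\rho$ factors outside the $Q$ lightest variables. Put
$$\alpha_j=|A\cap M_j|/|A|,\qquad \beta_j=|M_j|/N^-.$$
The sets $A$ and $M_j$ are distributive lattices. The monomials of $L^\flat$ form a down-set of $A$, and $A\cap M_j$ is a down-set of $M_j$. Two applications of FKG give
$$\frac{\dim(L^\flat\cap B)}{\dim L}\le\sum_j\alpha_jb_j,\qquad\text{while}\qquad b=\sum_j\beta_jb_j. \tag{8}$$

Let $\xi_1,\xi_2,\dots$ be drawn from a Pólya urn that initially holds each variable of $X$ once, each drawn variable being returned with one more copy. The sequence is exchangeable, and the product of any $a$ of its terms is uniform among the monomials of degree $a$ in $X$. Let $\eta_1,\eta_2,\dots$ be an independent sequence of the same kind for $Y$. The monomial $\xi_1\cdots\xi_{d-j}\eta_1\cdots\eta_j$ is uniform in $M_j$ and increases with $j$. Hence $b_0\le b_1\le\dots\le b_h$.

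As $n\to\infty$, we have $\alpha_j\to2^{-\rho}\binom\rho j$, because $Q=o(n)$. The limit of $\beta_j$ is proportional to $\binom dj$. The ratio $\binom\rho j/\binom dj$ is nonincreasing and nonconstant on $0\le j\le h$. Consequently, there is $c_1=c_1(d)>0$ such that $\sum_{i\ge j}(\beta_i-\alpha_i)\ge c_1$ for $1\le j\le h$ and large $n$. Summation by parts yields
$$\sum_j(\beta_j-\alpha_j)b_j\ge c_1(b_h-b_0). \tag{9}$$

Now put $u_i=\xi_i\cdots\xi_{i+d-1}$. The monomial $\xi_{i+1}\cdots\xi_{i+d-1}\eta_1$ is uniform in $M_1$ and lies above both $u_i$ and $u_{i+1}$. Thus $\mathbb P(u_i\notin B,\ u_{i+1}\in B)\le b_1-b_0$, and summing over $i=1,\dots,d$ gives
$$\mathbb P(u_1\notin B,\ u_{d+1}\in B)\le d(b_1-b_0).$$
Given the first $d$ draws, $u_{d+1}$ takes each value in $M_0$ with probability at least $(|X|+2d)^{-d}=\Theta(1/|M_0|)$. It follows that $b_0(1-b_0)=\mathcal O(b_1-b_0)$. Therefore
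$$b(1-b)\le b_h(1-b_0)\le b_0(1-b_0)+(b_h-b_0)=\mathcal O(b_h-b_0).$$
Together with (8) and (9), this proves the lemma. $\square$

### 4.3 Cutting a subspace at a prescribed dimension

**Lemma 4.3.** *There are monomial subspaces $E^*\subset V$ and $E_r^-\subset V^-$, for $0\le r\le k$, with the following properties.*

*(i) One has $\dim E^*=\mathcal O(k\lambda^{d-1})$ and $\dim E_r^-=\mathcal O(r\lambda^{d-1})$.*

*(ii) For every stable $L$ with $\dim L\le k$ and every integer $0\le r\le\dim L$, there is a splitting of $L$ such that*
$$\dim L^-=r,\qquad L^-\subset E_r^-,\qquad L^-\oplus L^+\subset E^*.$$

*(iii) Every submodule $B$ of $V^-$ or of $V^+$ satisfies*
$$\dim(E^*\cap B)=\mathcal O(k\lambda^{d-1}n^{-d})\dim B.$$

**Proof.** Divide $\{1,\dots,\nu\}$ into three intervals of nearly equal length, called low, middle, and high. List the indices as $\pi(1),\dots,\pi(\nu)$, beginning with the middle interval and running through each interval in decreasing order. Define
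$$ge_i=x_{\pi(i)}+y_{\pi(i)},\qquad ge_{\nu+i}=x_{\pi(i)}-y_{\pi(i)}\qquad(1\le i\le\nu),$$
and $ge_n=x_0$ if $n$ is odd.

Give $x_{\pi(i)}$ and $y_{\pi(i)}$ the *position* $i$, and give $x_0$ the position $\nu+1$. Let $E^*$ be spanned by the monomials in which the positions of the factors have product at most $d!\,k$. Its dimension is as stated. By (6) it contains $gL$, and hence every splitting obtained from $gL$.

*Every dimension occurs.* Since $L$ is fixed by the triangular group, $gL$ does not change if we redefine $ge_{\nu+i}=y_{\pi(i)}$. The terms of least $Y$-degree in the images of the monomials of $L$ are then distinct monomials. Their $Y$-degrees are at most $\rho$, since a monomial of $L$ has at most $\rho$ indices above $\nu$. Hence $gL$ projects injectively to $V^-$. Using $ge_{\nu+i}=x_{\pi(i)}$ instead shows that it also projects injectively to $V^+$. Thus $\dim L^-=\dim L$ for small $\gamma$, and $\dim L^-=0$ for large $\gamma$.

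Two monomials in the same half never have equal cost. Monomials $u\in V^-$ and $u'\in V^+$ have equal cost only at
$$\gamma=\frac{\omega(u')-\tau}{\tau-\omega(u)}.$$
These values are distinct for distinct pairs, by algebraic independence. As $\gamma$ varies, the order of the costs therefore changes by one adjacent transposition at a time.

The number of monomials of $L^-\oplus L^+$ in an initial segment of this order is the rank of the projection of $gL$ onto that segment. A transposition alters only one initial segment, so it can only exchange one of the two transposed monomials for the other. Hence $\dim L^-$ changes by at most one at a time, and takes every value from $0$ to $\dim L$.

*A common space for the pieces of dimension $r$.* Fix a splitting of this form with $\dim L^-=r$. The *shape* of a monomial is obtained by replacing both $x_j$ and $y_j$ by one symbol $z_j$. The space $gL$ is graded by shapes, because scaling $e_i$ and $e_{\nu+i}$ by a common factor preserves $L$. Call a shape *active* if some vector of $gL$ of that shape has its cheapest monomial in $V^-$. The active shapes are those of the monomials of $L^-$, so there are at most $r$ of them.

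Suppose that an active shape contains $z_l$ but not $z_j$, where $j>l$ belongs to the same interval as $l$. The substitution $x_l\mapsto x_j$, $y_l\mapsto y_j$ maps $gL$ into itself, because $j$ precedes $l$ in the list and $L$ is stable. On the monomials of the given shape, it is injective, preserves the $Y$-degree, and increases the weight. It thus lowers the costs in $V^-$ and raises those in $V^+$. The resulting shape is therefore active.

Define the *depth* of an index as its place in its interval, counted from the largest index, and give the index $0$ depth one. Consider an active shape whose distinct indices have depths $a_1,\dots,a_t$. Move each index of depth $a_i\ge4d$, in turn, to a larger index of its interval, avoiding the original indices and those already chosen. There are at least $a_i/2$ choices for it, and each resulting shape arises at most $d!$ times. Hence
$$a_1\cdots a_t\le d!\,(4d)^d\,r.$$
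Let $E_r^-$ be spanned by the monomials of $V^-$ whose shapes satisfy this inequality. It does not depend on $L$, contains $L^-$, and has dimension $\mathcal O(r\lambda^{d-1})$.

*Intersections with submodules.* Let $B\subset V^-$ be a submodule. Write each monomial of $E^*$ as $uu'$, where $u$ collects the factors with middle indices, and fix $j=\deg u'$. The factors of $u'$ have positions larger than $\nu/4$. Hence $j<d$, and there are $\mathcal O(k\lambda^{d-1}n^{-j})$ possibilities for $u$.

Suppose that $uu'\in B$ for some $u$. Each factor of $u$ can be replaced by any variable of the same set $X$ or $Y$ with a high index, without leaving $B$. Thus $u'$ divides at least a positive constant times $n^{d-j}$ monomials of $B$. A monomial has at most $2^d$ divisors, so there are $\mathcal O(n^{j-d}\dim B)$ such $u'$. Multiplying the two counts and summing over $j$ proves (iii) for $V^-$. For $V^+$, use the low interval. $\square$

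We denote by $E^{**}$ and $E_r^+$ the spaces given by the mirror of Lemma 4.3.

### 4.4 Proof of Theorem 2.1

Let
$$E=E_k^\flat+(E^*\cap V^-)+(E^{**}\cap V^-).$$
Choose $C=C(d)$ so that $K(r)=\lceil Cr\lambda^{d-1}\rceil$ bounds $\dim E_r^\flat$ and $\dim E_r^-$, and $K=K(k)$ bounds $\dim E$. Take $C$ large enough for the mirror spaces as well. All these spaces are monomial. By (7) and Lemma 4.3(iii), every submodule $B\subset V^-$ satisfies
$$\dim(E\cap B)\le\theta\dim B,\qquad \theta=\mathcal O(K/n^d).$$
Set
$$\Lambda=\lambda^3,\qquad P_0=\lceil K\lambda^{d+3}\rceil,\qquad P=2P_0(1+\lfloor\log_2k\rfloor).$$
Since $K^2=\mathcal O(n^d\lambda^{-2d-2})$ and $d\ge3$,
$$(P+\Lambda K)K=\mathcal O(K^2\lambda^{d+4})=\mathcal O(n^d\lambda^{2-d})=o(n^d). \tag{10}$$

*Choice of the splittings.* Order the $L_i$ by decreasing dimension. Their total dimension is $\dim V$, so (10) implies $s>P$. Reserve the first $P$ of them, which have volume $o(n^d)$. Put $\kappa=\dim L_P$ and $a=\lfloor\log_2\kappa\rfloor$.

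For each $r\in\{1,2,4,\dots,2^a\}$, cut $P_0$ reserved subspaces by Lemma 4.3, so that $\dim L^-=r$ and $L^-\subset E_r^-$. Cut $P_0$ others by its mirror, so that $\dim L^+=r$ and $L^+\subset E_r^+$. Place any unused reserved subspaces whole in $V^-$.

Next, place unreserved subspaces whole in $V^-$ until the next one would make the volume on that side exceed $N^-$. Cut this one by Lemma 4.3 so that the volume becomes exactly $N^-$. Place all remaining subspaces whole in $V^+$. The volume on that side is then $N^+$.

*The levels.* We apply Theorem 3.1 to $W=V^-$, with $J=a+2$ and $c=c_0/8$. One can take $T=\mathcal O(\lambda)$, and $J=\mathcal O(\lambda)$, so $\Lambda\ge J(T+1/c)$ for large $n$. The levels are as follows.

- $\mathcal C_2$ consists of unreserved whole subspaces, of total volume in $(\Lambda K^2,\Lambda K^2+k]$. Such a choice is possible by (10). They lie in $E_\kappa^\flat$, and we take $K_2=K(\kappa)$.
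- $\mathcal C_3,\dots,\mathcal C_{J+1}$ are the groups of $P_0$ pieces of dimensions $r=2^a,\dots,2,1$. The group of dimension $r$ lies in $E_r^-$, and we assign it the bound $K(r)$.
- $\mathcal C_1$ consists of all the other nonzero pieces in $V^-$.

All these pieces lie in $E$. At most $P+1$ of them come from cut subspaces.

*Condition (a).* Let $\dim B\ge N^-/2$. Let $\mathcal H$ be the family of whole subspaces in $\mathcal C_1$, and let $Z$ be the core of $(\mathcal H,B)$. Suppose that $Z\ne V^-$, so that $b=\dim Z/N^-$ lies in $[1/2,1)$. Apply Lemma 3.1(i) with $F=E$. By (10), the surviving family $\mathcal H'$ has volume $(1-o(1))N^-$. Lemma 3.1(ii) and Lemma 4.2 give
$$(1-b)N^-\ge\sum_{L\in\mathcal H'}\big(\dim L-\dim(L\cap Z)\big)\ge(1-b)(1+c_0/2)(1-o(1))N^-.$$
This is impossible for large $n$. Hence $S(\mathcal C_1)+B=V^-$.

*Condition (b).* Let $\dim B<N^-/2$. By Lemma 4.2, a whole subspace $L$ satisfies
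$$\dim(L\cap B)\le(1-c_0/2)\frac{\dim L}{N^-}\dim B.$$
Every other piece satisfies $\dim(L\cap B)\le\theta\dim B$. Define $\varepsilon_j$ by adding these coefficients over $\mathcal C_j$. By (10),
$$\Lambda K\theta+\sum_j\varepsilon_j\le1-c_0/2+(P+1+\Lambda K)\theta=1-c_0/2+o(1)\le1-3c.$$
Moreover, $\theta\operatorname{vol}\mathcal C_{J+1}=\theta P_0=o(1)$.

*Condition (c).* For $j=1$ it holds by the choice of $\mathcal C_2$. For $j\ge2$, let $r$ be the dimension of the pieces in $\mathcal C_{j+1}$. Then $K_j\le K(2r)$, and for large $n$
$$\operatorname{vol}\mathcal C_{j+1}=P_0r\ge K\lambda^{d+3}r>\Lambda KK_j.$$

Theorem 3.1 shows that generic $G^-$-translates of the $L_i^-$ span $V^-$. The mirror argument applies to $V^+$. Every requirement on $n$ depends only on $d$, and Lemma 4.1 completes the proof. $\square$

## 5 Final remarks

Within the bound of Theorem 2.1, counting equations gives the exact rank of generically placed conditions, whatever their nature. For Hessian-vector products taken at many generic points in high dimension, the least nondegenerate degree is three when the number of products per point is fixed. It is five when full Hessians are used.

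The result concerns rank and gives no bound on conditioning. We have not estimated $n_0(d)$, and the value implicit in the proof is very large. A determined cubic model needs about $n^2/(6(q+1))$ points, so the theorem does not by itself give a faster optimization method. For algorithms, the natural next step is to study underdetermined models with least change updates, whose generic feasibility is guaranteed by Corollary 2.1.

For odd $d$, the best exponent in Theorem 2.1 remains open. It lies between $d/2$ and $(d+1)/2$, since any two translates of $e_1^{(d-1)/2}S^{(d+1)/2}\mathbb C^n$ meet nontrivially. In particular, we do not know whether cubic models can take a number of products per point proportional to $n$.
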